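# Exact transformation of K-step opacity to nonblocking in modular systems with local unobservable events

Claude

*Autonomous unpublished manuscript*

## Abstract

We study opacity of interacting nondeterministic automata whose unobservable moves are not synchronized. Mohajerani and Lafortune transformed this problem to nonblocking verification. Their transformation is exact for current-state opacity, but gives only a sufficient condition for $K$-step and infinite-step opacity. We give a componentwise transformation that is exact for every $K\in\mathbb N\cup\{\infty\}$ and every set of global secret states.

Among transformations whose counterexamples spell out exactly the violating observations, its worst-case number of reachable states is minimal for conjunctive secrets. It is asymptotically minimal, including the leading constant, for every fixed non-constant Boolean rule combining local secrets. For such a rule and components with at most $m$ states, verification takes time $2^{wm}$ up to a polynomial factor, where $w$ is the length of a longest prime implicant of the rule. Under the Strong Exponential Time Hypothesis, $w$ cannot be lowered. The lower bounds use alphabets that grow with the system.

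## 1 Introduction

A system may reveal confidential information through the events that it shows to an outside observer, called the *intruder*. Opacity requires that the intruder never becomes certain of a secret [2]. Current-state opacity [3] protects the present state, $K$-step opacity [4] protects each state for $K$ further observations, and infinite-step opacity [5] protects it forever. A recent overview is [6].

For a single automaton with $m$ states, the last two properties can be checked on the two-way observer of Yin and Lafortune [7], which has up to $4^m$ states. Balun and Masopust [8] reduced the time to $2^m$, up to a polynomial factor. A conditional lower bound of $2^{m/(2+\epsilon)}$ is proved in [9].

Applied to a composition of $n$ automata, these algorithms are doubly exponential in $n$. Modular methods were therefore developed for initial-state opacity [10] and current-state opacity [1, 11]. Masopust and Yin [12] showed that modular current-state opacity is EXPSPACE-complete in general, and PSPACE-complete when unobservable events are private.

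The closest work is that of Mohajerani and Lafortune [1]. They transform each component separately, so that compositional nonblocking algorithms [13] can be used. A global state is secret if all of its local states are secret (rule $\wedge$), or if one of them is (rule $\vee$). For $K$-step and infinite-step opacity, they prove that a nonblocking result implies opacity, and they show that an opaque system can give a blocking result. We are not aware of a later transformation that closes this gap.

This paper closes it in the model of [1], where unobservable moves are not synchronized. Put

$$\kappa=\max(K,1)\ \text{ for finite }K,\qquad \kappa=2\ \text{ for }K=\infty .$$

Theorem 1 gives an exact transformation for all $K$ and all secret sets. The table compares worst-case numbers of reachable states for $n$ components with $m$ states each. The counts for [1] omit blocking states.

| Case | Transformation of [1] | Theorem 1 (always exact) |
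|---|---|---|
| $\wedge$, $K=0$ | exact, $(2^m-1)^n$ | $(2^m-1)^n+1$ |
| $\vee$, $K=0$ | exact, $(2^m-1)^n$ | $n(2^m-1)m^{n-1}+2$ |
| $\wedge$, $K\ge1$ | sufficient, $(2^m-1)^{2n}$ | $\kappa(2^m-1)^n+1$ |
| $\vee$, $K\ge1$ | sufficient, $(2^m-1)^{2n}$ | $\kappa n(2^m-1)m^{n-1}+2$ |

The savings have two sources. The forward and backward observers are placed in series instead of in parallel. In addition, a run tracks sets of states only in the components that occur in one prime implicant of the secrecy rule. For $\vee$ this is a single component, so the bound improves even for current-state opacity.

Theorem 2 gives a variant that builds no observers. Its size is polynomial in the system, $\log K$, and an explicit list describing the secret.

Theorems 3 and 4 give lower bounds for non-constant Boolean rules over unrestricted alphabets. If counterexamples must spell out exactly the violations, the last column is optimal for $\wedge$, and the corresponding bound is optimal up to a factor $1+o(1)$ for every fixed rule as $m\to\infty$. For arbitrary algorithms and fixed rules, the exponent is optimal under the Strong Exponential Time Hypothesis (SETH).

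Section 2 fixes the model, and Section 3 outlines the method. Section 4 develops the transformations, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Modeling framework

### 2.1 Automata and their composition

An automaton $G=\langle\Sigma,Q,\to,Q^\circ\rangle$ has a finite alphabet $\Sigma$, a finite state set $Q$, a nonempty set $Q^\circ$ of initial states, and transitions labeled by $\Sigma\cup\{\tau\}$. The events of $\Sigma$ are observable, and $\tau\notin\Sigma$ is not. We write $x\overset{s}{\Rightarrow}y$ if some path from $x$ to $y$ has label $s$ after deletion of $\tau$.

A *modular system* is a synchronous composition $\mathcal G=G_1\|\cdots\|G_n$. An event is executed jointly by all components that have it in their alphabet, while a $\tau$-transition moves one component alone. We write $\Sigma=\bigcup_i\Sigma_i$, $Q=\prod_iQ_i$, $Q^\circ=\prod_iQ_i^\circ$, $m_i=|Q_i|$ and $m=\max_i m_i$.

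When automata have marked states, a composed state is marked if all of its entries are. A state is *blocking* if no marked state can be reached from it. An automaton is *nonblocking* if it has no reachable blocking state. A *counterexample* is the label of a path from an initial state on which the last state, and no earlier state, is blocking.

For $\sigma\in\Sigma_i$, let $\delta_i(\sigma)=\{(x,y)\mid x\overset{\sigma}{\Rightarrow}y\text{ in }G_i\}$. For $\sigma\in\Sigma\setminus\Sigma_i$ and for the empty string $\varepsilon$, let it be the identity. Extend $\delta_i$ to strings by composition. The image and preimage of $X\subseteq Q_i$ under $\delta_i(s)$ are $\mathrm{post}_i(X,s)$ and $\mathrm{pre}_i(X,s)$. Let $X_i^\circ$ be the set of states reachable from $Q_i^\circ$ by zero or more $\tau$-transitions, and put

$$X_i(s)=\mathrm{post}_i(X_i^\circ,s),\qquad Y_i(t)=\mathrm{pre}_i(Q_i,t),\qquad D_i(s,t)=X_i(s)\cap Y_i(t).$$

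Note that $Y_i(\sigma t)=\mathrm{pre}_i(Y_i(t),\sigma)$.

### 2.2 Notions of opacity

Let $Q^S\subseteq Q$ be the set of secret states. After observing $st$, the intruder knows that the state after $s$ belonged to the *delayed estimate*

$$D(s,t)=\{x\in Q\mid q\overset{s}{\Rightarrow}x\overset{t}{\Rightarrow}y\text{ for some }q\in Q^\circ,\ y\in Q\}.$$

**Definition 1.** Let $K\in\mathbb N\cup\{\infty\}$. A pair $(s,t)$ is a *$K$-violation* if $|t|\le K$ and $\emptyset\ne D(s,t)\subseteq Q^S$. The system is *$K$-step opaque* if it has no $K$-violation.

This is the characterization of [7], also used in [1]. The cases $K=0$ and $K=\infty$ are current-state and infinite-step opacity.

Global secrets are often built from local ones. Give a local state *color* 1 if it is secret and color 0 otherwise. A *rule* $f\colon\{0,1\}^n\to\{0,1\}$ declares a global state secret if $f$ maps its color vector to 1.

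A pattern $\pi\in\{0,1,*\}^n$ has *support* $\{i\mid\pi_i\ne *\}$. It is an *implicant* if $f=1$ on all vectors that agree with it on its support. An implicant is *prime* if replacing any nonempty set of its 0/1 entries by $*$ gives a non-implicant. The *width* $w(f)$ is the largest size of the support of a prime implicant. Thus $w(\wedge)=n$, $w(\vee)=1$, and the rule "at least $k$ components are secret" has width $k$.

The transformation of [1] uses local two-way observers, whose states are pairs $(X_i(s),Y_i(t))$. A transition to a dump state is added at each pair whose intersection is nonempty and locally secret, and which is reachable with at most $K$ local backward steps. Its label is private for $\vee$ and common to all components for $\wedge$. The next example illustrates the two causes of false alarms noted in [1].

**Example 1.** Let $G_1$ have initial state 0, secret state 1, and transitions $0\xrightarrow{a}1$, $0\xrightarrow{a}2$, $1\xrightarrow{b}3$.

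(i) Let $G_2$ have initial state 0, no secret state, and transitions $0\xrightarrow{a}1$, $0\xrightarrow{b}0$. The composition generates only $\varepsilon$ and $a$, and is infinite-step opaque under $\vee$. However, the two-way observers jointly reach $(\{1,2\},\{1\})$ and $(\{1\},\{0\})$. Hence the system of [1] blocks for $K\ge1$.

(ii) Compose $n$ copies of $G_1$ over disjoint alphabets $\{a_i,b_i\}$, with rule $\wedge$. In a violation, $t$ must contain every $b_i$, so the system is $(n-1)$-step opaque. The system of [1] blocks already for $K=1$.

## 3 Compositional opacity verification

The method has four steps.

1. Describe the secret by products of local state sets.
2. Replace each $G_i$ by an automaton $T_i$ that reads $s$ and then $t$, and checks the local part of a violation.
3. For finite $K\ge2$, add a counter that bounds the length of $t$.
4. Check whether the resulting modular system is nonblocking.

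For $\wedge$ and $\vee$, the components may first be reduced by opaque observation equivalence, which preserves $K$-step and infinite-step opacity [1].

A negative verdict is most useful when it shows how the secret leaks. The next definition makes this precise. Let $\bar\Sigma$ be a disjoint copy of $\Sigma$, and let $\bar t$ be the copy of a string $t$.

**Definition 2.** An automaton $N$ with marked states is *faithful* for $(\mathcal G,Q^S,K)$ if there is a map $\lambda$ from its events to $\Sigma\cup\bar\Sigma\cup\{\varepsilon\}$, with $\lambda(\tau)=\varepsilon$, under which the images of its counterexamples are exactly the strings $s\bar t$ such that $(s,t)$ is a $K$-violation.

In particular, a faithful automaton is nonblocking if and only if $\mathcal G$ is $K$-step opaque.

## 4 Compositional K-step opacity verification

Section 4.1 characterizes violations by local conditions. Section 4.2 turns this characterization into the main transformation, and Section 4.3 gives the variant of polynomial size.

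### 4.1 Synchronous composition of delayed estimates

A *box* is a product $B=B_1\times\cdots\times B_n$ with given factors $B_i\subseteq Q_i$. Its *support* is $\mathrm{supp}(B)=\{i\mid B_i\ne Q_i\}$.

**Definition 3.** A family $\mathcal B$ of boxes contained in $Q^S$ is *complete* if every nonempty box contained in $Q^S$ lies in a member of $\mathcal B$. A *cover* for $\mathcal B$ is a family $\mathcal I$ of subsets of $\{1,\dots,n\}$ such that the support of each $B\in\mathcal B$ lies in a member of $\mathcal I$. Its *weight* is

$$W=\sum_{I\in\mathcal I}\ \prod_{i\in I}(2^{m_i}-1)\prod_{i\notin I}m_i .$$

For any $Q^S$, the maximal boxes contained in $Q^S$ form a complete family. The single set $\{1,\dots,n\}$ always forms a cover.

Suppose that $Q^S$ is given by a rule $f$. The *pattern* of a nonempty box has entry $c$ at $i$ if all states of its $i$-th factor have color $c$, and entry $*$ otherwise. The color vectors of the box are exactly those matching its pattern. Therefore

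$$\text{a nonempty box lies in }Q^S\iff\text{its pattern is an implicant.}\tag{1}$$

For a prime implicant $\pi$, let $B^\pi_i$ be the set of states of color $\pi_i$, or $Q_i$ if $\pi_i=*$. Every implicant can be relaxed to a prime one, so by (1) the boxes $B^\pi$ form a complete family. The supports of the prime implicants form a cover $\mathcal I_f$, whose weight we denote by $W_f$. There is one such box for $\wedge$, and there are $n$ for $\vee$.

The next proposition extends to delayed estimates the known fact that observers commute with composition (see [1, 12]).

**Proposition 1.** We have $D(s,t)=\prod_iD_i(s,t)$. Consequently, if $\mathcal B$ is complete, then $(s,t)$ is a $K$-violation if and only if $|t|\le K$ and some $B\in\mathcal B$ satisfies

$$\emptyset\ne D_i(s,t)\subseteq B_i\tag{2}$$

for all $i$.

*Proof:* Let $P_i$ erase the events outside $\Sigma_i$. We claim that $x\overset{u}{\Rightarrow}y$ in $\mathcal G$ if and only if $x_i\overset{P_i(u)}{\Longrightarrow}y_i$ in every $G_i$. One direction follows by projecting a path. For the other, execute the events of $u$ in order. Before each event, let its participants perform their pending $\tau$-moves, and perform all remaining $\tau$-moves at the end. This is possible because $\tau$ does not synchronize.

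Applying the claim to $u=s$ and $u=t$ gives the product formula. Thus $D(s,t)$ is a box, and the second statement follows from Definition 3. ∎

For $i\notin\mathrm{supp}(B)$, condition (2) says only that $G_i$ can execute its part of $st$. A single run certifies this, so no observer is needed for such a component.

### 4.2 K-step opacity to nonblocking verification

The set $Y_i(t)$ is computed from right to left. To read $t$ from left to right, we guess these sets and confirm the guesses at the end. This amounts to reversing the observer of the reversed automaton, an operation familiar from the átomaton of Brzozowski and Tamm [14]. Merging the first and last events of $t$ with control events saves two further layers of states.

**Definition 4.** Fix $K$, a complete family $\mathcal B$, and a cover $\mathcal I$. The automaton $T_i$ has the following states:

- the initial state $\iota$ and the dump state $\bot$;
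- *set states* $\langle X,1\rangle$ and $\langle X,2\rangle$ for $\emptyset\ne X\subseteq Q_i$;
- *single states* $\langle x,1\rangle$ and $\langle x,2\rangle$ for $x\in Q_i$, distinct from the set states.

The second entry is the *phase*. All states except $\bot$ are marked.

The alphabet of $T_i$ contains $\sigma$ and $\bar\sigma$ for $\sigma\in\Sigma_i$. It also contains the control events $\mathrm{start}_I$, $\psi_{B,t}$, $\mathrm{sw}_{B,\sigma}$ and $\psi_\sigma$, which are common to all $T_i$. Here $I\in\mathcal I$, $B\in\mathcal B$, $\sigma\in\Sigma$, and $t\in\Sigma^*$ with $|t|\le\min(K,1)$. The transitions are listed below, and exist only when both of their ends are states.

| Event | Set states | Single states |
|---|---|---|
| $\mathrm{start}_I$ | $\iota\to\langle X_i^\circ,1\rangle$ if $i\in I$ | $\iota\to\langle x,1\rangle$ if $i\notin I$, $x\in X_i^\circ$ |
| $\sigma$ | $\langle X,1\rangle\to\langle\mathrm{post}_i(X,\sigma),1\rangle$ | $\langle x,1\rangle\to\langle y,1\rangle$ if $(x,y)\in\delta_i(\sigma)$ |
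| $\psi_{B,t}$ | $\langle X,1\rangle\to\bot$ if $\emptyset\ne X\cap Y_i(t)\subseteq B_i$ | $\langle x,1\rangle\to\bot$ if $B_i=Q_i$, $x\in Y_i(t)$ |
| $\mathrm{sw}_{B,\sigma}$ | $\langle X,1\rangle\to\langle Y,2\rangle$ if $\emptyset\ne X\cap\mathrm{pre}_i(Y,\sigma)\subseteq B_i$ | $\langle x,1\rangle\to\langle y,2\rangle$ if $B_i=Q_i$, $(x,y)\in\delta_i(\sigma)$ |
| $\bar\sigma$ | $\langle\mathrm{pre}_i(Y,\sigma),2\rangle\to\langle Y,2\rangle$ | $\langle x,2\rangle\to\langle y,2\rangle$ if $(x,y)\in\delta_i(\sigma)$ |
| $\psi_\sigma$ | $\langle Y_i(\sigma),2\rangle\to\bot$ | $\langle x,2\rangle\to\bot$ if $x\in Y_i(\sigma)$ |

For $K\le1$, phase 2 and the last three rows are omitted.

For $2\le K<\infty$, the counter $C$ has marked states $0,\dots,K-2$ and starts at 0. Each event of $\bar\Sigma$ takes $k<K-2$ to $k+1$, and each $\psi_\sigma$ takes every state to 0. It has no other events. The *transformed system* is $\mathcal T=T_1\|\cdots\|T_n\|C$, where $C$ is omitted for the other values of $K$.

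**Theorem 1.** Let $\mathcal G$ be a modular system with any secret set $Q^S$, and let $K\in\mathbb N\cup\{\infty\}$. Let $\mathcal B$ be complete, and let $\mathcal I$ be a cover of weight $W$.

1. $\mathcal G$ is $K$-step opaque if and only if $\mathcal T$ is nonblocking. Moreover, $\mathcal T$ is faithful.
2. Each $T_i$ has at most $2^{m_i+1}+2m_i$ states, and $\mathcal T$ has at most $\kappa W+2$ reachable states. If $|\mathcal I|=1$, the state $\iota$ can be removed, which leaves at most $\kappa W+1$.

*Proof:* All $T_i$ enter $\bot$ together, and all other states are marked. Hence the counterexamples are the executable strings that end in a $\psi$-event. By the phase structure and the counter, each has one of the forms

$$\mathrm{start}_I\ s\ \psi_{B,t},\qquad |t|\le\min(K,1),\tag{3}$$

$$\mathrm{start}_I\ s\ \mathrm{sw}_{B,\sigma_1}\ \bar\sigma_2\cdots\bar\sigma_{k-1}\ \psi_{\sigma_k},\qquad 2\le k\le K,\tag{4}$$

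with $s\in\Sigma^*$. In (4), put $t=\sigma_1\cdots\sigma_k$. The counter permits all of these strings. Thus such a string is executable if and only if every $T_i$ can execute its projection. Consider two cases.

(a) *$i\in I$.* After $\mathrm{start}_I\,s$, the state of $T_i$ is $\langle X_i(s),1\rangle$, provided that $X_i(s)\neq\emptyset$. So the projection of (3) is executable exactly when (2) holds for $i$.

For (4), consider a run, and let $\langle Y^j,2\rangle$ be its state after the event carrying $\sigma_j$, for $1\le j<k$. The last transition forces $Y^{k-1}=Y_i(\sigma_k)$. For $2\le j<k$ we must have $Y^{j-1}=\mathrm{pre}_i(Y^j,\sigma_j)$. This also holds when $\sigma_j\notin\Sigma_i$, because $T_i$ then does not move. Therefore

$$Y^j=Y_i(\sigma_{j+1}\cdots\sigma_k),$$

and the condition on the switch transition is (2). Conversely, suppose that (2) holds. Then $X_i$ is nonempty on all prefixes of $s$, and $Y_i$ is nonempty on all suffixes of $t$, so these sets define a run.

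(b) *$i\notin I$.* In both forms, $T_i$ can execute its projection exactly when $B_i=Q_i$ and there is a $\delta_i$-path labeled $st$ from $X_i^\circ$. This means that $B_i=Q_i$ and $D_i(s,t)\ne\emptyset$.

It follows that (3) or (4) is executable if and only if $\mathrm{supp}(B)\subseteq I$ and (2) holds for all $i$. Every $B\in\mathcal B$ has such an $I\in\mathcal I$. By Proposition 1, the pairs $(s,t)$ that occur in counterexamples are exactly the $K$-violations.

Let $\lambda$ fix the events of $\Sigma\cup\bar\Sigma$, erase $\mathrm{start}_I$, map $\psi_{B,t}$ to $\bar t$, and map $\mathrm{sw}_{B,\sigma}$ and $\psi_\sigma$ to $\bar\sigma$. It sends (3) and (4) to $s\bar t$. This proves part 1.

The size of $T_i$ is immediate from Definition 4. After $\mathrm{start}_I$, the components in $I$ use set states and the others use single states. Hence there are at most $W$ tuples in each phase. In phase 1 the counter is 0. Phase 2 contributes no states for $K\le1$, at most $(K-1)W$ for $2\le K<\infty$, and at most $W$ for $K=\infty$. Only the initial state and one blocking state remain. If $\mathcal I=\{I\}$, delete $\iota$ and make the targets of $\mathrm{start}_I$ initial. ∎

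The construction of $T_i$ does not use the transitions of any other component. A run contains at most three control events, and $\sigma$ and $\bar\sigma$ are shared among the $T_i$ exactly as $\sigma$ is shared among the $G_i$.

**Example 2.** In Example 1(i), take $B=\{1\}\times Q_2$. After $a$, the event $\psi_{B,b}$ is disabled by $T_2$, since $1\notin Y_2(b)$. This removes the false alarm.

In Example 1(ii), take $n=2$, $I=\{1,2\}$ and $B=\{1\}\times\{1\}$. For $K=1$, no event $\psi_{B,t}$ is ever enabled in both components. For $K=2$, the string $\mathrm{start}_I\,a_1a_2\,\mathrm{sw}_{B,b_1}\psi_{b_2}$ is a counterexample. Its switch transition enters $(\langle Q_1,2\rangle,\langle\{1\},2\rangle)$.

The counter can be dropped when $K$ is large.

**Corollary 1.** In the setting of Theorem 1, $\mathcal G$ is infinite-step opaque if and only if it is $(W+1)$-step opaque.

*Proof:* Infinite-step opacity implies $K$-step opacity for all $K$. If it fails, take a shortest counterexample of $\mathcal T$ for $K=\infty$. Its path repeats no state. In form (3) we have $|t|\le1$. In form (4) the path visits $k-1$ states of phase 2, so $k\le W+1$. ∎

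By comparison, the monolithic bound $2^{|Q|}-2$ of [7] is doubly exponential in $n$.

### 4.3 A transformation without local observers

The automata $T_i$ are exponential in $m_i$, as are those of [1]. To avoid this, we follow one run of the system together with the runs that could still conceal the secret, as Balun and Masopust [8] do for one automaton. The latter runs are stored bit by bit.

The existence of some polynomial reduction could also be derived from the PSPACE-completeness of modular nonblocking (see [18]). The one below is explicit and retains the exponent of Theorem 1. We write $\mathrm{poly}$ for a polynomial in the input size, which may depend on a fixed rule $f$.

**Theorem 2.** Let $\mathcal G$, a complete family $\mathcal B$ written as a list, and $K$ (in binary, or $\infty$) be given. In polynomial time, one can construct deterministic automata whose composition with $G_1,\dots,G_n$ is nonblocking if and only if $\mathcal G$ is $K$-step opaque. Here all states of the $G_i$ are marked.

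If $\mathcal B$ consists of the prime implicant boxes of a fixed non-constant rule $f$, this composition has at most $\kappa\,2^{w(f)m}\,\mathrm{poly}$ reachable states.

*Proof:* We use three kinds of automata.

*Registers.* For each $i$ and $q\in Q_i$, a register has states $(c,d)\in\{0,1\}^2$ and starts at $(0,0)$. Its events act as follows:

- $\mathrm{start}_B$ sets $c=1$ if $i\in\mathrm{supp}(B)$ and $q\in X_i^\circ$, and otherwise changes nothing;
- $\mathrm{is0}_{i,q}$ and $\mathrm{is1}_{i,q}$ are self-loops, enabled when $c=0$ and $c=1$ respectively;
- $\mathrm{put}_{i,q}$ sets $d=1$, and $\mathrm{commit}_i$ takes $(c,d)$ to $(d,0)$;
- $\mathrm{cut}_B$ sets $c=0$ if $q\in B_i$, and otherwise changes nothing;
- $\psi$ is a self-loop, enabled when $c=0$.

Let $Z_i$ be the set of $q\in Q_i$ whose register has $c=1$.

*Counter.* For finite $K$, take $\lceil\log_2(K+1)\rceil$ two-state automata that initially hold the bits of $K$. The event $\mathrm{dec}_j$ takes bit $j$ from 1 to 0 and every lower bit from 0 to 1. Exactly one such event is enabled at a positive value, and it subtracts one. None is enabled at zero.

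*Sequencer.* For $\sigma\in\Sigma$, let $U_\sigma$ be the following finite procedure. For each $i$ with $\sigma\in\Sigma_i$, go through all $p\in Q_i$ and offer $\mathrm{is0}_{i,p}$ and $\mathrm{is1}_{i,p}$. After $\mathrm{is1}_{i,p}$, execute $\mathrm{put}_{i,q}$ for every $(p,q)\in\delta_i(\sigma)$. After the last $p$, execute $\mathrm{commit}_i$. Started with all $d$-bits zero, this replaces every $Z_i$ by $\mathrm{post}_i(Z_i,\sigma)$ and leaves the $d$-bits zero.

The sequencer has all of the above events and $\Sigma$ in its alphabet. For a box $B\in\mathcal B$ of its choice, it executes

$$\mathrm{start}_B\ \ (\sigma\,U_\sigma)^*\ \ \mathrm{cut}_B\ \ (\sigma\,U_\sigma\,\mathrm{dec})^*\ \ \psi$$

and enters a dump state. Each iteration may use any $\sigma\in\Sigma$. The symbol $\mathrm{dec}$ stands for any $\mathrm{dec}_j$, and is omitted for $K=\infty$. The dump state is the only unmarked state in the construction. All of these automata can be built in polynomial time.

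The composition blocks exactly when $\psi$ can occur. Let $s$ and $t$ be the observations in the two loops. Then $\psi$ can occur if and only if $\mathcal G$ can execute $st$, $|t|\le K$, and

$$\mathrm{post}_i\bigl(X_i(s)\setminus B_i,\ t\bigr)=\emptyset\quad\text{for all }i\in\mathrm{supp}(B).$$

The first condition says that all $D_i(s,t)$ are nonempty, and the last says that $D_i(s,t)\subseteq B_i$ for all $i$. Proposition 1 gives the equivalence.

For fixed $f$, there are at most $3^n$ boxes and $m^n$ states of $\mathcal G$. At the head of a loop, the state of the added automata is determined by $B$, the loop, the counter value, and at most $w(f)$ sets $Z_i$. There are at most $2\kappa$ counter values. Once $\sigma$ is chosen, the polynomially many steps of the added automata in that iteration are determined. The state bound follows. ∎

**Corollary 2.** For a fixed non-constant rule $f$, $K$-step opacity can be decided in time $2^{w(f)m}\,\mathrm{poly}$, with $K$ given in binary or equal to $\infty$.

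*Proof:* Build the reachable composition of Theorem 2 for $K=\infty$. Give weight 1 to the events of $\Sigma$ in the second loop, and weight 0 to all other transitions. The least weight of a path ending in $\psi$ is the least $|t|$ over all violations. Compute it by a shortest-path search and, if such a path exists, compare it with $K$. ∎

## 5 Optimality of the transformation

Section 5.1 bounds the size of faithful automata. Section 5.2 weakens the assumption of faithfulness and then removes it.

### 5.1 Faithful transformations

The following bound applies to every faithful automaton, whether or not it is constructed componentwise. The proof uses the fooling-set method of Birget [15]. The main point is to prevent different supports from sharing states, so that their contributions add up.

**Theorem 3.** Let $f$ be non-constant, let $m_1,\dots,m_n\ge2$, and put $\mu=\min_i m_i$. There is a modular system with these component sizes and rule $f$ such that, for every $K$, the number of reachable states of any faithful automaton is at least

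1. $\kappa\prod_i(2^{m_i}-1)+1$, if $w(f)=n$;
2. $\bigl(1-\frac{\log_2\mu}{\mu}\bigr)^n\,\kappa W_f$, if $\mu\ge4$.

*Proof:* Let $Q_i=Q_i^\circ=\{1,\dots,m_i\}$, with state 1 as the only secret state. The events are all tuples $\rho=(\rho_1,\dots,\rho_n)$ of relations $\rho_i\subseteq Q_i\times Q_i$. They are shared by all components, $\delta_i(\rho)=\rho_i$, and there are no $\tau$-transitions. Write $\rho^T$ for the componentwise transpose and $e$ for the tuple of identities. For each $I\in\mathcal I_f$, fix a prime implicant $\pi(I)$ with support $I$.

*An index set.* We define a set $\mathcal A$ of tuples $a=(I,A_1,\dots,A_n)$. For part 1, take $I=\{1,\dots,n\}$ and all nonempty sets $A_i\subseteq Q_i$. For part 2, put $r=\lceil\log_2\mu\rceil$ and take all tuples with $I\in\mathcal I_f$ such that

- for $i\in I$, the set $A_i\subseteq Q_i$ is nonempty and $\{1,\dots,r\}\not\subseteq A_i$;
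- for $i\notin I$, we have $A_i=\{1,\dots,x_i\}$ with $r\le x_i\le m_i$.

For $a'=(I',A_1',\dots,A_n')$, write $a'\preceq a$ if $A_i'\subseteq A_i$ for all $i\in I$ and $x_i\in A_i'$ for all $i\notin I$. This relation is reflexive.

It is also antisymmetric. Suppose that $a'\preceq a$ and $i\in I\setminus I'$. Then $\{1,\dots,r\}\subseteq A_i'\subseteq A_i$, which is excluded. Hence $a'\preceq a$ and $a\preceq a'$ together give $I=I'$. They then give $A_i=A_i'$ for $i\in I$, and $x_i\le x_i'\le x_i$ for $i\notin I$.

*Two events for each index.* Let $\alpha_a$ have $i$-th relation $Q_i\times A_i$. Let $\beta_a$ have $i$-th relation

$$\bigl(A_i\times B_i^{\pi(I)}\bigr)\cup\bigl((Q_i\setminus A_i)\times Q_i\bigr)\quad\text{if }i\in I,\qquad\quad \{x_i\}\times Q_i\quad\text{if }i\notin I .$$

Put $E_i=X_i(\alpha_{a'}\beta_a)$. For $i\in I$, this set is $B_i^{\pi(I)}$ if $A_i'\subseteq A_i$, and $Q_i$ otherwise. For $i\notin I$, it is $Q_i$ if $x_i\in A_i'$, and empty otherwise. Each $Q_i$ contains both colors, and $\pi(I)$ is prime. So (1) gives

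$$\emptyset\ne\textstyle\prod_iE_i\subseteq Q^S\iff a'\preceq a.\tag{5}$$

A preimage under $\rho^T$ is an image under $\rho$. Hence, for every $j\ge0$,

$$D(\alpha_{a'}\beta_a,\ \varepsilon)=D(\varepsilon,\ \beta_a^T\,e^j\,\alpha_{a'}^T)=\textstyle\prod_iE_i.\tag{6}$$

*The fooling set.* Let $V$ be the set of strings $s\bar t$ for $K$-violations $(s,t)$. For $a\in\mathcal A$, define

$$u_{a,0}=\alpha_a,\quad v_{a,0}=\beta_a,\qquad u_{a,k}=\overline{\beta_a^T\,e^{k-1}},\quad v_{a,k}=\overline{e^{\kappa-1-k}\,\alpha_a^T}\quad(1\le k<\kappa).$$

By (5) and (6), every $u_{a,k}v_{a,k}$ belongs to $V$. For distinct $(a,k)$ and $(a',k')$ with $k\ge k'$, one of $u_{a,k}v_{a',k'}$ and $u_{a',k'}v_{a,k}$ does not:

- If $k=k'$, membership of both gives $a'\preceq a$ and $a\preceq a'$, and so $a=a'$.
- If $k>k'=0$, the first string has a barred event before an unbarred one.
- If $k>k'\ge1$, then $\kappa\ge3$, so $K=\kappa$. The first string has $K+k-k'>K$ barred events.

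Now let $N$ be faithful. For each $(a,k)$, choose a counterexample path with image $u_{a,k}v_{a,k}$, and a state on it at which the image read so far is $u_{a,k}$. This state is not blocking, because $v_{a,k}\ne\varepsilon$. If two chosen states coincided, exchanging the remainders of their paths would give counterexamples for both mixed strings, which is impossible. Thus $N$ has $\kappa|\mathcal A|$ distinct reachable states that are not blocking, and at least one that is.

*Counting.* In part 1, $|\mathcal A|=\prod_i(2^{m_i}-1)$. In part 2, the number of choices of $A_i$ for $i\in I$ is

$$2^{m_i}-1-2^{m_i-r}\ \ge\ (2^{m_i}-1)(1-2/\mu).$$

For $i\notin I$, it is $m_i-r+1\ge m_i\bigl(1-\frac{\log_2\mu}{\mu}\bigr)$. Since $\log_2\mu\ge2$, multiplying over $i$ and summing over $I$ proves the bound. ∎

For rules of width $n$, such as $\wedge$ and parity, Theorem 1 with the cover $\{\{1,\dots,n\}\}$ therefore attains the exact worst-case minimum. For every fixed non-constant rule, the minimum is $(1+o(1))\kappa W_f$ as $\mu\to\infty$, uniformly in $K$.

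In the system of this proof, every tuple of nonempty sets is reached by one forward event, and also by one backward event. So the counts for [1] in the Introduction are attained.

### 5.2 Arbitrary transformations

A transformation might report only some violations, or list their events in another order. It might also give only a verdict. The next theorem covers these cases. SETH [17] states that for every $\epsilon>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be decided in time $O(2^{(1-\epsilon)\nu})$.

**Theorem 4.** Fix a non-constant rule $f$ and $K\in\mathbb N\cup\{\infty\}$.

1. For all $m_1,\dots,m_n\ge4$, some system with these component sizes and rule $f$ is not $K$-step opaque, and all of its violations satisfy $|st|\ge16^{-n}W_f$. Hence any blocking automaton whose counterexamples are no shorter than the shortest violation has more than $16^{-n}W_f$ reachable states.
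2. Under SETH, there is no $\epsilon>0$ for which $K$-step opacity with rule $f$, over arbitrary alphabets, can be decided in time $2^{(1-\epsilon)w(f)m}\,\mathrm{poly}$.

*Proof:* Both parts use Lemma 1 in the Appendix.

For part 1, choose $I\in\mathcal I_f$ with the largest term in $W_f$. This term is at least $2^{-n}W_f$. Apply the lemma to the formula consisting of the empty clause, with $|V_i|=m_i-3$ and $r_j=\lfloor m_j/2\rfloor$. Add an isolated state where needed. The system is not $K$-step opaque, and every violation has length at least

$$\prod_{i\in I}2^{m_i-3}\prod_{j\notin I}\lfloor m_j/2\rfloor\ \ge\ 8^{-n}\,2^{-n}W_f .$$

The path of a shortest counterexample repeats no state, which gives the state bound.

For part 2, choose a prime implicant whose support has size $w=w(f)$. Given a CNF formula on $\nu$ variables, split them into $w$ sets of size at most $\lceil\nu/w\rceil$, and take all $r_j=1$. In polynomial time, the lemma gives a system with $m\le\lceil\nu/w\rceil+3$ that is $K$-step opaque exactly when the formula is satisfiable. An algorithm as in the statement, where we may assume $\epsilon<1$, would decide satisfiability in time $2^{(1-\epsilon)\nu}\,\mathrm{poly}$. This contradicts SETH. ∎

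Together with Corollary 2, this shows that under SETH the width of the rule is the optimal coefficient of $m$ in the exponent.

## 6 Conclusion

For modular systems whose unobservable moves are not synchronized, $K$-step opacity is equivalent to nonblocking of a componentwise transformed system. This holds for every $K$, including $\infty$, and for every secret set. Among faithful transformations, the worst-case number of reachable states is minimal for rules of full width, and asymptotically minimal for every fixed non-constant rule.

Theorems 1 and 3 count states rather than transitions, and a general secret set may require exponentially many boxes. Theorem 3 uses exponentially large alphabets, and Theorem 4 uses polynomially large ones. We have not determined the optimal bounds for fixed alphabets, nor evaluated the transformations experimentally.

## Appendix

The following construction adapts the clause-labeled counter of [9], which uses two states per variable in a single automaton. Here the counter is spread over the components and uses one state per variable, in the manner of the subset counters known from mortality of automata [16].

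**Lemma 1.** Let $\pi$ be a prime implicant, with support $I$, of a non-constant rule $f$. Let $\varphi$ be a CNF formula over a set of variables split into disjoint sets $V_i$, $i\in I$. Let integers $r_j\ge1$ be given for $j\notin I$, and put $R=\prod_{i\in I}2^{|V_i|}\prod_{j\notin I}r_j$.

There is a system with rule $f$, with $|V_i|+3$ states in component $i\in I$ and $2r_j$ states in component $j\notin I$, such that for every $K$:

1. it has a $K$-violation if and only if $\varphi$ is unsatisfiable;
2. every $K$-violation $(s,t)$ has $|st|\ge R$.

It can be constructed in time polynomial in $|\varphi|$ and the total number of local states.

*Proof:* Since $f$ is non-constant, $I\neq\emptyset$.

*Components.* For $i\in I$, take the states $V_i\cup\{h,g,d\}$, all initial except $d$. The state $h$ has color $\pi_i$, and the others have the opposite color. A variable $z\in V_i$ has value 1 when it belongs to the current estimate. We define three operations on $z$, each a relation on $Q_i$:

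- *set* is the identity together with $(g,z)$;
- *test* is the identity with $(z,z)$ replaced by $(z,d)$;
- *down* is the identity without $(z,z)$.

For $j\notin I$, take the states $\{0,\dots,r_j-1\}\times\{0,1\}$. The first entry is a *digit* and the second is the color. Both states with digit $r_j-1$ are initial. The operations preserve the color. Here *set* makes the digit $r_j-1$, *test* keeps digit 0 and is undefined elsewhere, and *down* subtracts one and is undefined at 0.

Number all variables and digits as positions $1,\dots,P$, least significant first. The estimates then represent a mixed-radix number in $\{0,\dots,R-1\}$, initially $R-1$. Call a number *falsifying* if its variable positions falsify $\varphi$.

*Events.* For each clause $C$ and each $1\le p\le P+1$, there is an event $(C,p)$ shared by all components. In each component, it acts by the composition of the local operations in the following list.

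- (a) Apply *set* to the variables occurring negatively in $C$, and then *test* to those occurring positively.
- (b) Apply *test* to all positions below $p$.
- (c) If $p\le P$, apply *down* to position $p$ and *set* to all lower positions. If $p=P+1$, apply the identity without $(g,g)$ in every component of $I$.

*An unsatisfiable formula gives a violation.* At a positive number, choose a clause $C$ falsified by it, and let $p$ be its lowest nonzero position. The event $(C,p)$ subtracts one and does not enter $d$. At zero, use $(C,P+1)$ with a falsified clause $C$. After the resulting string $s$, we have $X_i(s)=\{h\}$ for $i\in I$, and the other estimates are nonempty. By (1), $(s,\varepsilon)$ is a $K$-violation for every $K$.

*A violation is long and implies unsatisfiability.* Let $(s,t)$ be a violation. For $j\notin I$, the nonempty set $D_j(s,t)$ contains both colors, by symmetry. For $i\in I$, the set $D_i(s,t)$ contains $h$. Since $\pi$ is prime, (1) forces $D_i(s,t)=\{h\}$ for all $i\in I$. Hence

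$$X_i(st)=\mathrm{post}_i(D_i(s,t),t)=\{h\}\qquad(i\in I).$$

Every operation preserves $d$, so $d$ was never entered. The digit estimates also stayed nonempty. Thus every *test* along $st$ was applied to a position holding 0. As $g$ has disappeared, $st$ contains an event with $p=P+1$. Consider the first one. Until its step (c), $g$ is present in all components of $I$, so every *set* makes its position maximal.

We claim that, up to this event, every number larger than the current one is falsifying. This holds initially. Suppose that $(C,p)$ with $p\le P$ occurs at the number $v$. Step (a) produces a number $v'\ge v$ that falsifies $C$. By step (b), the positions of $v'$ below $p$ are zero. Step (c) makes them maximal and lowers position $p$ by at most one. So the new number is at least $v'-1$. Every number above it either equals $v'$ or exceeds $v$, which proves the claim. The same argument shows that each event lowers the number by at most one.

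At the first event with $p=P+1$, step (b) forces $v'=0$, and hence $v=0$. The number 0 is falsifying by step (a), and all other numbers are falsifying by the claim. Thus $\varphi$ is unsatisfiable. At least $R-1$ events precede this one, so $|st|\ge R$. ∎
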